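# Localization of Optimal Strategies in N-Card Games with Ranked Hands

Claude

*Autonomous unpublished manuscript*

Each of two players is dealt one card, without replacement, from a deck of $N$ ranks. They then play a fixed finite zero-sum game whose payoff depends on the cards only through their comparison. Bets may be open or simultaneous, and no concavity is assumed. We show that the version with continuous hands localizes the $N$-card game to within a bounded number of cards, the bound depending on the rules but not on $N$. The value has the form $v+v_1/N+O(N^{-2})$. A suitably selected continuous solution, corrected on boundedly many cards, is optimal to within $O(N^{-2})$. Every exactly optimal strategy agrees with some such solution, in its totals over fixed intervals of hands, up to boundedly many cards.

## 1. INTRODUCTION

Suppose that a deck has $\sigma$ suits of $N$ ranks each, and that two players are dealt one card apiece, without replacement. Seeing only their own cards, Player 1 selects a *plan* $i\in\{1,\dots,m\}$ and Player 2 a plan $j\in\{1,\dots,n\}$. Player 1 then receives $W_{ij}$, $L_{ij}$ or $D_{ij}$ according as his rank is higher than, lower than or equal to hers. Call this zero-sum game $G_N$, and its value $v_N$.

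A plan may prescribe a player's conduct through any finite scheme of bets and raises, open or concealed, so the classical one-card poker models have this form. We let strategies depend on rank only; averaging over suits shows that nothing is lost. The case $\sigma=\infty$, meaning independent ranks, is allowed.

It is customary to replace the cards by independent uniform numbers in $[0,1]$. This gives a continuous game $G$, with value $v$. One hopes that a solution of $G$, rescaled by $N$, describes play in $G_N$ except on a few cards near the points where play changes. Benjamin and Goldman [2] justified reasoning of this kind when a pure strategy is a single integer in which the payoff is concave, and they later solved an $N$-card version of Le Her [3].

In $G_N$, however, a pure strategy is a word of $N$ letters. Moreover, the players of $G$ are typically indifferent over whole intervals of hands, while a player of $G_N$ knows that the opponent does not hold his card. That knowledge has an effect of order only $1/N$, but it can decide the indifferences. Treating it as an arbitrary small perturbation locates the changes of play only to within $O(\sqrt N)$ cards. Section 3 exhibits an optimal strategy of $G$ that loses order $1/N$ in $G_N$ however it is repaired on $o(N)$ cards.

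We prove that the hope is nevertheless justified for all $W,L,D,\sigma$, provided that the right solution of $G$ is used. That solution, and the correction it needs, come from finite problems that do not involve $N$.

To our knowledge, earlier comparisons of $G_N$ with $G$ concern particular models. Von Neumann and Morgenstern [16, §19] treated both versions of their symmetric poker. Krityakierne, Thanatipanonda and Zeilberger [11] computed finite-deck solutions of several models and observed their approach to the continuous ones. Continuous models have themselves been solved one at a time [1, 7, 9, 15], or from a pattern of thresholds supplied in advance [8].

Two ideas used below come from elsewhere. Our rule for selecting a solution is modeled on Mills's formula [12] for the marginal value of a matrix game. That formula concerns a game of fixed size, whereas ours grows as the perturbation shrinks. Our analysis of $G$ adapts the improvement principle for fictitious play [4, 13].

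The next section contains the theorems, and Section 3 applies them to poker with a raise. The appendix records some limits on what can be expected.

## 2. ANALYSIS

A strategy of Player 1 in $G$ is a measurable map $x$ from $[0,1]$ to probability vectors on his plans. Write $X(s)=\int_0^s x$, and define $y$ and $Y$ similarly for Player 2. With $B=W-L$, the vectors

$$c_y(s)=LY(1)+BY(s),\qquad e_x(t)=-W^TX(1)+B^TX(t) \tag{1}$$

list the expected returns of the various plans to Player 1 holding $s$ and to Player 2 holding $t$. They are Lipschitz, uniformly in $x$ and $y$. The payoff is

$$M(x,y)=\int_0^1 x\cdot c_y=-\int_0^1 y\cdot e_x. \tag{2}$$

The functions $X$ and $Y$ range over compact convex sets in the uniform norm, and $M$ is affine and continuous in each. By Fan's minimax theorem [6], both players have optimal strategies.

Let $U_y(s)$ and $V_x(t)$ be the largest components of $c_y(s)$ and $e_x(t)$. Then $y$ is optimal exactly when $\int U_y\le v$, and $x$ exactly when $\int V_x\le -v$. Let $\Pi$ be the finite set of values of the matrix games given by submatrices of $B$, the row player maximizing.

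Our first result supplies the structure that takes the place of concavity. Its proof is deferred to the end of the section.

**THEOREM 1:** There is a function $U$ such that $U_y=U$ for every optimal $y$, and $V_x=V:=U-2v$ for every optimal $x$. It is convex and piecewise linear, with all slopes in $\Pi$.

Fix *cuts* $0=t_0<t_1<\dots<t_p=1$ that include all the kinks of $U$. Call the intervals $I_k=[t_{k-1},t_k]$ *phases*, and call a strategy *stepwise* if it is constant on each phase. A bar will denote averaging over each phase.

Such averaging leaves the vectors (1) unchanged at the cuts and makes them linear in between. Since $U$ and $V$ are linear on each phase, it preserves optimality. The stepwise optimal strategies of Player 2 therefore form a nonempty polytope $Q$, defined by $c_y(t_k)\le U(t_k)\mathbf 1$ for all $k$. Those of Player 1 likewise form a nonempty polytope $P$.

The function $U$ can be found by convex quadratic programming. List $\Pi$ as $\pi_1<\dots<\pi_q$. Take as variables a number $u$ and vectors $a^1,\dots,a^q\in\mathbf R^n_+$ of total mass 1, and let $\tau_k=\sum_{l\le k}|a^l|$, where $|\cdot|$ is the sum of the components. Minimize

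$$u+\tfrac12\pi_1+\tfrac12\sum_{k<q}(\pi_{k+1}-\pi_k)(1-\tau_k)^2$$

subject to

$$L\sum_{l\le q}a^l+B\sum_{l\le k}a^l\le\Big(u+\sum_{l\le k}\pi_l|a^l|\Big)\mathbf 1\qquad(0\le k\le q).$$

A feasible point describes a strategy $y$ together with a polygon lying above $U_y$, and the objective is the integral of that polygon. By Theorem 1 the minimum is $v$, and the minimizing polygon is $U$.

We now bring in the deck. Put $\eta=1/N$, and identify rank $r$ with the *cell* $((r-1)\eta,r\eta]$. Strategies of $G_N$ then become strategies of $G$ that are constant on cells. Define

$$E=(1-1/\sigma)D-\tfrac12(W+L),\qquad \langle x,Ey\rangle=\int_0^1x(s)^TEy(s)\,ds.$$

An ordered pair of distinct ranks has probability $\eta^2/(1-\eta/\sigma)$, and a pair of equal ranks has $1-1/\sigma$ times that probability. On a diagonal pair of cells, $M$ uses the matrix $\frac12(W+L)$. Hence the payoff of $G_N$, multiplied by $1-\eta/\sigma$, is exactly

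$$A(x,y)=M(x,y)+\eta\langle x,Ey\rangle. \tag{3}$$

The *selection game* is the finite-dimensional game on $P\times Q$ with payoff $\langle x,Ey\rangle$. Let $w$ be its value and $(x^*,y^*)$ a saddle point, and write $y_k^*$ for the value of $y^*$ on $I_k$. With $\delta_j$ the $j$th unit vector, put

$$g(s)=U(s)\mathbf 1-c_{y^*}(s)\ge0,\qquad \Delta_{ktj}(x)=(\delta_j-y_k^*)\cdot e_x(t)\quad(t\in I_k).$$

Thus $\Delta_{ktj}(x)$ is what Player 2, holding $t$, gains against $x$ by abandoning $y_k^*$ for plan $j$.

Call plan $i$ *tight* in a phase if $g_i$ vanishes throughout that phase. Let $Z$ be the polytope of stepwise strategies that use only tight plans; these are the stepwise best replies to $y^*$. A strategy $z\in Z$ is optimal exactly when $y^*$ is in turn a best reply to it. Since $e_z$ is linear on each phase,

$$P=\{z\in Z:\ \Delta_{ktj}(z)\le0\ \text{ for all }k,j\text{ and }t\in\{t_{k-1},t_k\}\}. \tag{4}$$

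The maximum of $\langle z,Ey^*\rangle$ over $P$ is $w$. Linear programming duality therefore provides multipliers $\xi_{ktj}\ge0$, one for each inequality in (4), such that

$$\Lambda(z):=\langle z,Ey^*\rangle-\sum\xi_{ktj}\Delta_{ktj}(z)\le w\qquad(z\in Z). \tag{5}$$

These multipliers tell us how many cards to change. Choose an integer $K\ge1$ with $K\ge\sum_j\xi_{ktj}$ for all $k,t$. For large $N$, define the *corrected strategy* $y^N$ as follows. Begin by averaging $y^*$ over each cell. Then, for each phase $I_k$ and each of its endpoints $t$, play

$$y_k^*+K^{-1}\sum_j\xi_{ktj}(\delta_j-y_k^*)$$

on the $K$ whole cells of $I_k$ nearest to $t$. Neither $K$ nor the multipliers depend on $N$.

In what follows, implied constants depend on $W,L,D,\sigma$ and the choices just made. They do not depend on $N$, on the rank, or on the strategy under discussion.

**THEOREM 2:** As $N\to\infty$, the following statements hold, as do their counterparts with the players interchanged.

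(a) $v_N=v+(w+v/\sigma)/N+O(N^{-2})$.

(b) The corrected strategy $y^N$ holds Player 1 to $v_N+O(N^{-2})$.

(c) Let $x$ be any optimal strategy of Player 1 in $G_N$, using plan $i$ at rank $r$ with probability $x_{ri}$. Then:

1. Against $x$, Player 2's best expected return with rank $r$ is $V(r/N)+O(1/N)$.
2. Let $d_{ri}$ be $N$ times the distance from the $r$th cell to the set of hands at which plan $i$ is a best reply to $y^*$, with $d_{ri}=N$ if that set is empty. Then $\sum_{r,i}x_{ri}d_{ri}=O(1)$.
3. The selection game has an optimal strategy $z$ such that $N\int_{I_k}(x-z)=O(1)$ for every phase.

In words, the last statement says that in each phase the expected number of ranks assigned to each plan is correct to within a constant. It is natural to compare totals rather than single cards, since discrete solutions can zigzag about the continuous one [16, §19.12].

**PROOF (of Theorem 2):** We begin with two estimates, valid for every strategy $x$ of $G_N$. If $y$ is stepwise and $\hat y$ is its average over each cell, then

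$$A(x,\hat y)=M(x,y)+\eta\langle\bar x,Ey\rangle+O(\eta^2). \tag{6}$$

Indeed, $\langle x,E\hat y\rangle=\langle x,Ey\rangle=\langle\bar x,Ey\rangle$. Also, $\hat y-y$ has mean zero on each cell and vanishes outside at most $p$ cells, on each of which $e_x$ varies by $O(\eta)$. So (6) follows from (2).

Second, suppose that Player 2's mixture is changed by a vector $d$ on one cell lying within $O(\eta)$ of a point $t$. By (2) and (3), the resulting change in $A$ is

$$-\eta\,d\cdot e_x(t)+O(\eta^2). \tag{7}$$

Now put

$$\lambda=\int_0^1x\cdot g=v-M(x,y^*)\ge0,$$

and let $\mu$ be the total mass that $x$ gives to plans in phases where they are not tight. If plan $i$ is not tight in $I_k$, then $g_i$ is linear, nonnegative and not identically zero there. It is therefore at least a fixed positive multiple of the distance to the nearer endpoint. Separating the hands within $\theta$ of a cut from the others gives $\mu=O(\theta+\lambda/\theta)$ for every $\theta>0$. Hence

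$$\mu=O(\sqrt\lambda). \tag{8}$$

The linear function $\Lambda$ takes the same value at $x$ as at $\bar x$. Moving the mass $\mu$ to tight plans shows that $\bar x$ is within $O(\mu)$ of $Z$. So (5) gives $\Lambda(x)\le w+O(\mu)$.

Apply (6) to $y^*$, and then apply (7) to each corrected cell. With (8), we obtain

$$
\begin{aligned}
A(x,y^N)&=v-\lambda+\eta\Lambda(x)+O(\eta^2)\\
&\le v+\eta w-\lambda+O(\eta\sqrt\lambda)+O(\eta^2)\\
&\le v+\eta w-\tfrac12\lambda+O(\eta^2).
\end{aligned} \tag{9}
$$

Interchanging the players replaces $(W,L,E)$ by $(-L^T,-W^T,-E^T)$. The same construction thus gives Player 1 a strategy that guarantees $v+\eta w-O(\eta^2)$. The game with payoff $A$ consequently has value $v+\eta w+O(\eta^2)$. Division by $1-\eta/\sigma$ proves (a), and (9) then proves (b).

For the rest of the proof let $x$ be optimal, so that

$$A(x,y)\ge v+\eta w-O(\eta^2)\quad\text{for every strategy }y\text{ of }G_N. \tag{10}$$

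Comparison with (9), followed by (8), gives

$$\lambda=O(\eta^2),\qquad \mu=O(\eta). \tag{11}$$

Each $g_i$ is continuous, piecewise linear and nonnegative. It is thus at least a fixed positive multiple of the distance to its zero set, or a positive constant if it has no zero. It follows that $\eta^2\sum x_{ri}d_{ri}=O(\lambda)$, which proves (c2).

Next take any phase $I_k$, any $t\in I_k$ and any plan $j$. For large $N$, some uncorrected whole cell of $I_k$ lies within $O(\eta)$ of $t$. Alter $y^N$ by playing $j$ on that cell. By (7), this lowers $A$ by $\eta\Delta_{ktj}(x)+O(\eta^2)$. Comparing (9) with (10) once more, we find

$$\Delta_{ktj}(x)\le O(\eta)\qquad\text{for all }k,\ j\text{ and }t\in I_k. \tag{12}$$

Also, every $y\in Q$ has $M(x,y)\le v$, so (6) and (10) give

$$\langle\bar x,Ey\rangle\ge w-O(\eta)\qquad(y\in Q). \tag{13}$$

The optimal strategies of Player 1 in the selection game are the solutions of a fixed finite linear system. It consists of the conditions in (4), including those defining $Z$, together with $\langle z,Ey\rangle\ge w$ for each vertex $y$ of $Q$. By (11)–(13), $\bar x$ violates each of these conditions by at most $O(\eta)$.

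Hoffman's theorem [10] states that a point which violates each member of a consistent finite linear system by at most $\epsilon$ lies within $C\epsilon$ of a solution, where $C$ depends only on the system. Hence $\bar x=z+O(\eta)$ for some optimal strategy $z$ of the selection game. This is (c3).

It remains to prove (c1). Let $t\in I_k$, and let $\pi$ be the common slope of $U$ and $V$ on $I_k$. Every plan $i$ that is tight there has $(By_k^*)_i=\pi$, and the other plans have total mass $O(\eta)$. So (12) and (1) give

$$V_x(t)=y_k^*\cdot e_x(t)+O(\eta)=y_k^*\cdot e_x(t_{k-1})+\pi(t-t_{k-1})+O(\eta).$$

Furthermore, $e_x(t_{k-1})=e_z(t_{k-1})+O(\eta)$ by (c3), and $y_k^*\cdot e_z(t_{k-1})=V(t_{k-1})$ by (4) and Theorem 1. Thus $V_x=V+O(\eta)$ uniformly. By (3), the returns to Player 2's plans at rank $r$ are $e_x(r/N)+O(\eta)$, and (c1) follows. ■

We turn to the deferred proof.

**PROOF (of Theorem 1):** Let $x$ and $y$ be optimal. For almost every $s$, the mixture $x(s)$ is supported on the largest components of $c_y(s)$, the function $U_y$ is differentiable at $s$, and $c_y'(s)=By(s)$. A largest component touches $U_y$ from below, and so has the same derivative. Therefore $U_y'=x^TBy$ almost everywhere.

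The same argument gives $V_x'=x^TBy$. Since $\int U_y=v=-\int V_x$, we have $U_y=V_x+2v$. The optimal strategies $x$ and $y$ were chosen independently, so the first assertion follows.

To determine the shape of $U$, consider an auxiliary finite game in which the hands interleave. Player 2 chooses a mixture $y_r$ for each of $N$ cells. Player 1 holds one of the points $r/N$, $1\le r\le N$, with equal probabilities, and chooses a mixture $x_r$ for each. Take a saddle point of this game, and put

$$c_r=c_y(r/N),\qquad e_r=-\frac1N\Big(W^T\sum_{l\ge r}x_l+L^T\sum_{l<r}x_l\Big).$$

The support $S_r$ of $x_r$ consists of maximizers of $c_r$, and the support $T_r$ of $y_r$ consists of maximizers of $e_r$. We also have

$$c_r-c_{r-1}=By_r/N,\qquad e_{r+1}-e_r=B^Tx_r/N.$$

Define

$$\alpha_r=N(\max c_r-\max c_{r-1}),\qquad \beta_r=N(\max e_{r+1}-\max e_r).$$

For $2\le r\le N-1$ it follows that

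$$
\begin{aligned}
(By_r)_i&\le\alpha_r\quad(i\in S_{r-1}), & (By_r)_i&\ge\alpha_r\quad(i\in S_r),\\
(B^Tx_r)_j&\le\beta_r\quad(j\in T_r), & (B^Tx_r)_j&\ge\beta_r\quad(j\in T_{r+1}).
\end{aligned}
$$

Let $\omega_r\in\Pi$ be the value of the submatrix of $B$ with rows $S_{r-1}$ and columns $T_r$. The four inequalities yield, in order, the four links of the chain

$$\omega_r\le\alpha_r\le x_r^TBy_r\le\beta_r\le\omega_{r+1}.$$

The $\omega_r$ are thus nondecreasing, and

$$\sum_{r=2}^{N-1}|\alpha_r-\omega_r|\le\max\Pi-\min\Pi.$$

Consequently $U_y$ is uniformly within $O(1/N)$ of a convex polygon with slopes in $\Pi$.

The value of the auxiliary game is $N^{-1}\sum_rU_y(r/N)$. By using the cell averages of an optimal strategy of $G$, Player 2 could have obtained $N^{-1}\sum_rU(r/N)$. Hence $\int U_y\le v+O(1/N)$.

Now let $N\to\infty$ along a subsequence on which the functions $Y$ converge uniformly. The limiting strategy is optimal in $G$, so $U_y\to U$ uniformly. A convex polygon with slopes in $\Pi$ is specified by its initial value and $|\Pi|-1$ ordered breakpoints, some of which may coincide. The class of such polygons is therefore closed under uniform limits, and it contains $U$. ■

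## 3. EXAMPLE: POKER WITH A RAISE

Take a single suit, and let each player ante 1. Player 1 folds or bets 1. Player 2 then folds, calls, or raises by 2, and after a raise Player 1 folds or calls. Continuous games of this type are classical (compare [1, 7]).

Order Player 1's plans as *fold*, *bet and fold*, *bet and call*, and Player 2's as *fold*, *call*, *raise*. Then

$$W=\begin{pmatrix}-1&-1&-1\\1&2&-2\\1&2&4\end{pmatrix},\quad 
L=\begin{pmatrix}-1&-1&-1\\1&-2&-2\\1&-2&-4\end{pmatrix},\quad 
E=\begin{pmatrix}1&1&1\\-1&0&2\\-1&0&0\end{pmatrix}.$$

Consider the following stepwise strategies.

| Phase | $x^*$ | $y^*$ |
|---|---|---|
| $[0,2/5]$ | $(1/2,\,1/2,\,0)$ | $(5/6,\,0,\,1/6)$ |
| $[2/5,4/5]$ | $(0,\,1/2,\,1/2)$ | $(0,\,1,\,0)$ |
| $[4/5,1]$ | $(0,\,0,\,1)$ | $(0,\,0,\,1)$ |

Formula (1) gives

$$c_{y^*}=\big(-1,\ -1+4Y_2,\ -\tfrac{23}{15}+4Y_2+8Y_3\big),$$
$$e_{x^*}=\big(-\tfrac35,\ -\tfrac75+4X_2+4X_3,\ -\tfrac35+8X_3\big).$$

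Each strategy is seen to be a best reply to the other. The function $U$ starts at $-1$ and has slopes $0,4,8$, so $v=-1/5$.

These are the only stepwise optimal strategies. A member $z$ of $Z$ is specified by its mass $b$ of bluffs in the first phase and its mass $\kappa$ of *bet and call* in the second. Player 2's indifference between folding and calling at $2/5$ forces $b=1/5$. Her indifference between folding and raising at $0$ then forces $\kappa=1/5$.

For Player 2, a stepwise best reply to $x^*$ folds or raises in the first phase, calls or raises in the second, and raises in the third. Player 1's indifference in the second phase excludes raising there. His indifference in the first phase fixes her folding mass at $1/3$.

Thus $w=\langle x^*,Ey^*\rangle=1/10$, and Theorem 2 gives

$$v_N=-\frac15-\frac1{10N}+O(N^{-2}).$$

On $Z$ we have $\langle z,Ey^*\rangle=\frac1{10}-\frac32(b-\frac15)$. Player 2's gain from folding instead of calling at $2/5$ is $-3(b-\frac15)$. A single multiplier, equal to $1/2$, therefore satisfies (5). Her entire correction is to fold half the time with the first whole card of the calling phase.

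The selection matters. In $G$, Player 2 may equally well use pure thresholds on the first phase, folding below $1/3$ and raising on $(1/3,2/5)$. Call this strategy $y'$. Player 1 remains optimal in $G$ however he places his bluffing mass $1/5$ within the first phase. Let $x'$ place it on $(1/5,2/5)$. Then

$$\langle x',Ey'\rangle=\tfrac15-\tfrac2{15}+\tfrac2{15}=\tfrac15.$$

By the counterpart of (6), with $1/5$ added as a cut, any strategy of $G_N$ that differs from $y'$ on only $o(N)$ cards concedes at least $v_N+(1/10-o(1))/N$.

More is true. Add a cut at any fixed $s\in(0,2/5)$. If Player 2 raises at different rates on the two sides of $s$, then Player 1 obtains more than $1/10$ in the selection game by shifting bluffs toward the higher rate. So $y^*$ remains her only optimal strategy in that game. By (c3), *every* optimal strategy of hers in $G_N$ raises, in expectation, with $sN/6+O(1)$ of the lowest $sN$ cards.

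The theorem also explains an observation in [11]. In von Neumann's asymmetric model, Player 1's unique optimal strategy bluffs on an initial interval of length $v$. Every optimal opponent folds on that interval and calls throughout his other betting interval. With one suit this gives $w=-v$. The term in $1/N$ therefore cancels, and $v_N=v+O(N^{-2})$ for every fixed bet size.

## APPENDIX: LIMITS TO FURTHER GENERALIZATION

The remainder in Theorem 2(a) cannot be improved, and there need not be a third term in the expansion. Take one suit and give Player 2 a single plan. Let Player 1 choose between a sure $1/2$ and a prize of 1 for holding the higher card. Direct summation gives

$$v_N=\frac58+\frac1{8N}\quad(N\text{ odd}),\qquad v_N=\frac58+\frac1{8(N-1)}\quad(N\text{ even}).$$

Next, although our finite problems are independent of $N$, they can be large and difficult. The following construction is in the spirit of known results on parametric linear programs [5, 14].

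**PROPOSITION:** For each $k$ there is a game with $2k+1$ by $2k$ plans whose function $U$ has at least $2^{k-1}$ kinks. When rational $W$ and $L$ are the input, computing $v$ is #P-hard under Turing reductions. So is computing $v_N$ for one suit, with $N$ given in binary.

**PROOF:** Consider a sequence of instructions

$$z_0=s,\qquad z_j=\min(a_j,b_j)\quad(1\le j\le k),$$

where $a_j$ and $b_j$ are rational affine functions of $z_0,\dots,z_{j-1}$. Let $\zeta_j(s)$ be the values computed. Let $\Gamma\ge1$ bound the $\ell_1$ norms of the linear parts, and put $\epsilon=1/(2\Gamma+1)$.

Now regard $z=(z_1,\dots,z_k)$ as free. Form the $2k+1$ affine functions $\ell_i(s,z)$ given by

$$\ell_0=-\sum_j\epsilon^jz_j,\qquad \ell_0+z_j-a_j,\qquad \ell_0+z_j-b_j.$$

We claim that

$$\max_i\ell_i(s,z)\ge h(s):=-\sum_j\epsilon^j\zeta_j(s), \tag{14}$$

with equality at $z=\zeta(s)$. To see this, write

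$$d_j=z_j-\zeta_j(s),\qquad \rho_j=z_j-\min(a_j,b_j),\qquad \rho=\max(0,\rho_1,\dots,\rho_k).$$

Then $|d_j-\rho_j|\le\Gamma\sum_{1\le l<j}|d_l|$. It follows that $\sum\epsilon^j|d_j-\rho_j|\le\frac12\sum\epsilon^j|d_j|$, and hence that $\sum\epsilon^j|d_j-\rho_j|\le\sum\epsilon^j|\rho_j|$. Therefore

$$\sum\epsilon^jd_j\le\sum\epsilon^j(\rho_j+|\rho_j|)\le\rho.$$

Since $\max_i\ell_i=\ell_0+\rho$, this proves (14).

Give Player 1 one plan for each $\ell_i$. Give Player 2 one plan for each of the $2k$ velocities $u_j$ of magnitude $k\Gamma^k$ along the coordinate axes. Set

$$L_{ij}=\ell_i(0,\zeta(0)),\qquad W_{ij}=\ell_i(1,\zeta(0)+u_j).$$

The $i$th component of $c_y(s)$ is then $\ell_i\big(s,\zeta(0)+\sum_jY_j(s)u_j\big)$. The path $\zeta$ has $\ell_1$ speed at most $k\Gamma^k$, so Player 2 can trace it. By (14), $U=h$.

For the first assertion, take $z_j=\min(2z_{j-1},2-2z_{j-1})$. Then $\zeta_k$ has a kink at each odd multiple of $2^{-k}$, and no earlier $\zeta_j$ has a kink there.

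For the second, take a formula in conjunctive normal form with $f$ variables, and begin with $f+1$ of these same instructions. On the interiors of the $2^f$ dyadic intervals of length $2^{-f}$, the numbers

$$2^{f+1}\big(\zeta_{j-1}-\tfrac12\big)\qquad(1\le j\le f)$$

have constant signs, and each sign pattern occurs once. Each number has magnitude at least $\zeta_{f+1}$, which on each interval is a tent of height 1.

Evaluate the formula on these numbers, using minimum, maximum and change of sign, and call the result $\phi$. A maximum is the negative of a minimum of negatives, so this can be done with instructions of the permitted form. Let the last instruction be

$$z_k=\min\big(\zeta_{f+1},\max(\phi,0)\big).$$

Then $\int\zeta_k$ is $2^{-f-1}$ times the number of satisfying assignments. The games built with and without this instruction, using the same $\Gamma$, have values differing by $\epsilon^k\int\zeta_k$. The two values therefore determine the count.

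Finally, (3) and cell averaging show that $|v_N-v|$ is at most an absolute constant times the largest absolute entry of $W$ and $L$, divided by $N$. An $N$ with polynomially many digits thus also determines the count. ■

We have assumed throughout that there are two players, that each holds one card, and that the cards enter the payoff only through their comparison. Games with exchanges or draws, including Le Her itself, lie outside this class. For hands of several cards, the effect of card removal need not be determined by phase averages, as it was in (6). Whether localization to within boundedly many cards persists there is left open.
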